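# Higher Order Problems in the Calculus of Variations: Growth of the A Priori Bound with the Dimension

Claude

*Autonomous unpublished manuscript*

We study global minimizers, under fixed boundary data, of $\int_0^1\Lambda(x^{(N-1)},x^{(N)})\,dt$ over $\mathbb R^n$-valued arcs, where $\Lambda$ is a Borel function lying between two convex superlinear functions of $|x^{(N)}|$. We bound $\|x^{(N)}\|_\infty$ in terms of the cost, and construct examples showing how large such a bound must be. Let $\kappa=(n-1)(N-1)+1$, and consider minimizers of cost at most $B>1$ with $|x^{(N-1)}(1)-x^{(N-1)}(0)|\ge1$. In the class $|\xi|^2\le\Lambda(z,\xi)\le L|\xi|^2$, $L>1$, the best bound is $(\sqrt L+\sqrt{L-1})^{2\kappa}$, up to a factor independent of $n$. In the class $|\xi|^2\le\Lambda(z,\xi)\le e^{|\xi|}$, it is a tower of exactly $\kappa$ exponentials of a quantity lying between two powers of $B$, up to a constant. The lower bounds hold even for smooth Lagrangians that are strictly convex in $\xi$. For arcs in $\ell^2$, every $N\ge2$ and every $L>1$, the first class contains a problem whose unique minimizer has an unbounded $N$-th derivative.

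*Keywords:* Calculus of variations, higher order problems, a priori estimates, counterexamples, Du Bois-Reymond condition.

*2020 Mathematics Subject Classification:* 49N60, 49K15.

## 1. Introduction

Let $N\ge1$, and let $H$ be $\mathbb R^n$ or $\ell^2$. Our subject is the problem

$$
(\mathrm{CV})\quad\begin{cases}\text{Minimize } I(x):=\displaystyle\int_0^1\Lambda\big(x^{(N-1)}(t),x^{(N)}(t)\big)\,dt\\[1mm] \text{over } x\in W^{N,1}([0,1],H),\text{ with } x,\dot x,\dots,x^{(N-1)}\text{ prescribed at }0\text{ and }1,\end{cases}
$$

where $\Lambda:H\times H\to\mathbb R$ is Borel measurable.

For $N=1$ and $H=\mathbb R^n$, superlinearity and local boundedness of $\Lambda$ make every minimizer Lipschitz. This was proved by Ambrosio, Ascenzi and Buttazzo [1] for $\Lambda$ convex in the velocity, and by Dal Maso and Frankowska [8] in general; see [3] for nonautonomous problems. There is also an *a priori* estimate, uniform over minimizers of bounded cost and Lagrangians with given lower and upper bounds ([8, Theorem 2.2]; see [4, 10] for slow growth). The dimension plays no role in the proof of [8].

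For $N\ge2$, Clarke and Vinter [7] obtained the boundedness of $x_*^{(N)}$ under convexity, local Lipschitz continuity and an integrability condition on subgradients. The last condition was relaxed for scalar arcs in [9]. Bernis, Bettiol and Mariconda [2] then extended the results of [3] to all $N$, for scalar arcs, with merely Borel dependence on $x^{(N-1)}$ and $x^{(N)}$. Their regularity theorem is qualitative. It is natural to ask whether it can be brought to the level of the first order theory, with vector valued arcs and an a priori estimate independent of the dimension.

We show that it cannot, and we measure the loss. The relevant integer is

$$\kappa=(n-1)(N-1)+1,$$

which equals $1$ precisely when $N=1$ or $n=1$, the settings of [3] and [2]. For Lagrangians lying between two convex superlinear functions $\Theta\le\Phi$ of $|x^{(N)}|$, as specified in Section 2, our results are the following.

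(a) *Examples.* Along a minimizer, $|x_*^{(N)}|$ can rise from $R\ge1$ to $M$ whenever the secant line of $\Theta$ at $R$ and $M$ stays strictly below $\Phi$. In $\mathbb R^n$ this can happen $\kappa$ times in succession. In $\ell^2$, for $N\ge2$, it can happen infinitely often.

(b) *Upper bound.* In each finite dimension, global minimizers do satisfy an a priori estimate.

(c) *Sharpness.* Let $\Theta(r)=r^2$, and let the end values of $x^{(N-1)}$ be at least a unit distance apart. For $\Phi(r)=Lr^2$ we find the best estimate up to a factor independent of $n$. For $\Phi(r)=e^r$ we find the exact number of iterated exponentials in it.

To our knowledge, neither the examples nor the a priori estimate were known for $N\ge2$. Unlike [2], we treat global minimizers and Lagrangians of the two highest derivatives only. This restricts the upper bounds, but makes the examples stronger.

The examples exploit the fact that a vector valued arc can be almost abnormal, at many different scales, for the problem of optimal time reparameterization. For scalar arcs, abnormality forces the arc to be a polynomial [2, Lemma 4.6]. The upper bounds use reparameterization, as in [1, 2, 8, 9], and Lyapunov's convexity theorem, as in [8]. The additional step is a dimension count: each sufficiently large rise of $|x_*^{(N)}|$ requires a new, linearly independent multiplier.

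**Notation.** We write $|\cdot|$ for Hilbert norms and for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\operatorname{osc}g=\max g-\min g$. The $k$-th iterate of a map $S$ is $S^{\circ k}$. Positive constants depending only on $N$ are denoted by $C_N$.

In the proofs we work with $y=x^{(N-1)}$ and $J(y):=\int_0^1\Lambda(y,\dot y)\,dt$. By Taylor's formula and integration by parts, an absolutely continuous arc $z$ corresponds to the same boundary data as $y$ if and only if

$$z(0)=y(0),\qquad \int_0^1t^i(\dot z-\dot y)\,dt=0\quad(0\le i\le N-1).\tag{1}$$

Such a $z$ is called *admissible*.

## 2. Hypotheses

We fix convex nondecreasing functions $\Theta\le\Phi$ from $[0,+\infty[$ to itself. We assume that $\Theta$ is strictly convex, that $\Theta(0)=0$, and that $\Theta(r)/r\to+\infty$ as $r\to+\infty$.

**Hypothesis (L).** The function $\Lambda$ is Borel measurable, and
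$$\Theta(|\xi|)\le\Lambda(z,\xi)\le\Phi(|\xi|)\qquad\text{for all }z,\xi\in H.$$

**Hypothesis (ND).** The boundary data satisfy $|x^{(N-1)}(1)-x^{(N-1)}(0)|\ge1$.

**Remark 2.1.** Hypothesis (L) implies conditions $(\mathrm S_{x_*})$, $(\mathrm B_{x_*})$ and $(\mathrm C_{x_*})$ of [2], with norms in place of absolute values. Our examples therefore satisfy every assumption of [2, Corollary 3.7(i)] other than $n=1$.

**Chains.** A finite or infinite sequence $1\le M_0<M_1<\cdots$ is a *chain* if, for each index $j\ge1$, the affine function $\ell_j$ that agrees with $\Theta$ at $M_{j-1}$ and $M_j$ satisfies
$$\ell_j(r)<\Phi(r)\qquad\text{for all }r\ge0.$$
Its *length* is the number of indices $j\ge1$.

**Remark 2.2.** Let $\Theta(r)=r^2$, so that the secant at $R<M$ is $(R+M)r-RM$.

(1) Let $\Phi(r)=Lr^2$ with $L>1$, and put
$$\Omega=\Omega(L):=(\sqrt L+\sqrt{L-1})^2,\qquad\text{so that}\quad(1+\Omega)^2=4L\Omega.$$
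The secant is strictly below $\Phi$ if and only if $(R+M)^2<4LRM$, that is, $M<\Omega R$.

(2) Let $\Phi(r)=e^r$. Then $M=e^R$ is allowed. Indeed, for $r\le R$ the secant is at most $r^2<e^r$. For $r\ge R$, the inequalities $R^2<0.6\,e^R$ and $0.6+2s<e^s$ give
$$R^2+(R+e^R)(r-R)<e^R\big(0.6+2(r-R)\big)<e^r.$$

## 3. Main results

### 3.1. Lower bounds

**Theorem 3.1.** *Assume either that $H=\mathbb R^n$ and $\kappa=(n-1)(N-1)+1$, or that $H=\ell^2$, $N\ge2$ and $\kappa=\infty$. Let $(M_j)$ be a chain of length $\kappa$, and let $0<\varepsilon\le1$. Then there exist a lower semicontinuous Lagrangian, convex in $\xi$ and satisfying* (L)*, and boundary data satisfying* (ND)*, for which* (CV) *has a unique minimizer $x_*$, and*
$$I(x_*)\le\Theta(M_0)+\varepsilon,\qquad\|x_*^{(N)}\|_\infty\ge\sup_jM_j.$$

In finite dimension, the effect does not depend on any lack of smoothness.

**Proposition 3.2.** *In Theorem 3.1, let $H=\mathbb R^n$ and $\Theta(r)=r^2$. Then there is a $C^\infty$ Lagrangian satisfying* (L)*, with positive definite Hessian in $\xi$, which for the same boundary data has a minimizer with $I(x_*)\le M_0^2+\varepsilon$ and $\|x_*^{(N)}\|_\infty\ge M_\kappa-\varepsilon$.*

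Applying Theorem 3.1 to the chain $M_j=\Omega^{j/2}$ gives the following.

**Corollary 3.3.** *Let $H=\ell^2$, $N\ge2$ and $L>1$. There exist boundary data and a lower semicontinuous Lagrangian, convex in $\xi$, with $|\xi|^2\le\Lambda(z,\xi)\le L|\xi|^2$, such that* (CV) *has a unique minimizer $x_*$, and $x_*^{(N)}\notin L^\infty$.*

### 3.2. Upper bounds and sharpness

For $R>0$, let $S(R)$ be the least $M\ge4R$ such that $2R\,\Theta(M)/M\ge3\Phi(2R)$.

**Theorem 3.4.** *For every $B>0$ there is $R_0=R_0(N,\Theta,\Phi,B)$ with the following property. If $H=\mathbb R^n$, $\Lambda$ satisfies* (L)*, and $x_*$ is a global minimizer for* (CV) *with $I(x_*)\le B$, then*
$$\|x_*^{(N)}\|_\infty\le S^{\circ(n(N-1)+1)}(R_0).$$

Let $K(n,N,B)$ be the supremum of $\|x_*^{(N)}\|_\infty$ over all global minimizers of cost at most $B$, for all problems (CV) in $\mathbb R^n$ satisfying (L) and (ND).

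**Theorem 3.5.** *Let $n,N\ge1$, $\kappa=(n-1)(N-1)+1$, $B>1$ and $\Theta(r)=r^2$.*

(i) *If $\Phi(r)=Lr^2$ with $L\ge L_0>1$, then*
$$\big(\sqrt L+\sqrt{L-1}\big)^{2\kappa}\ \le\ K(n,N,B)\ \le\ C(N,L_0)\,B^N\big(\sqrt L+\sqrt{L-1}\big)^{2\kappa}.$$

(ii) *If $\Phi(r)=e^r$, then*
$$\exp^{\circ\kappa}\big(\sqrt B\big)\ \le\ K(n,N,B)\ \le\ \exp^{\circ\kappa}\big(C_NB^N\big).$$

*Both statements remain true if $K$ is defined using only $C^\infty$ Lagrangians with positive definite Hessian in $\xi$.*

## 4. Proofs of Theorem 3.1 and Proposition 3.2

Write $\ell_j(r)=p_jr-c_j$. Strict convexity of $\Theta$ gives $0<c_1<c_2<\cdots$. If $\kappa<\infty$, put $\ell_{\kappa+1}:=\ell_\kappa$. Since $\Phi$ is superlinear and $\ell_j<\Phi$, we can choose $\min\{c_1,\varepsilon\}\ge\rho_1\ge\rho_2\ge\dots>0$ such that
$$\Phi(r)\ge\ell_j(r)+2\rho_j(1+r)\qquad(r\ge0).\tag{2}$$
For each index $j\ge0$ of the chain, choose $\delta_j\in\,]0,1]$ such that
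$$c_{j+1}\delta_j\le2^{-j-2}\rho_{j+1},\qquad\Theta\big((1+\delta_j)M_j\big)\le\Theta(M_j)+\tfrac12\rho_{j+1}.\tag{3}$$

Put $V:=\Theta^{-1}(\Theta(M_0)+1)$. Let $e_0,e_1,\dots$ be an orthonormal basis of $H$, and write $z^0:=z\cdot e_0$. For an $H$-valued polynomial $q$, put $\|q\|:=\|q\|_\infty+\|\dot q\|_\infty$.

### 4.1. The arc and its multipliers

Start with $t_0=d_0=1$, $\alpha_0=\delta_0$ and $\varepsilon_0=\varepsilon$. For $j=1,2,\dots$ we make the following choices, in this order.

*The time $t_j$.* Let $A_j:=(V+3)c_j\sum_{1\le i<j}\|q_i\|$, where the $q_i$ have already been defined; thus $A_1=0$. Take $t_j\in\,]0,t_{j-1}[$ so small that $\varepsilon_j:=2t_j(M_j+\Theta(2M_j))$ satisfies
$$2\varepsilon_j\le\varepsilon_{j-1},\qquad2\varepsilon_j\le\delta_jd_{j-1},\qquad4A_j\varepsilon_j\le\rho_j^2.\tag{4}$$
If $j=\kappa$, set $t_{\kappa+1}=\varepsilon_{\kappa+1}=0$ and stop.

*The pole $d_j$.* Take $d_j\in\,]0,d_{j-1}]$ such that
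$$\delta_j\log(1/d_j)\ge2+4M_j\log(1/t_j).\tag{5}$$
Put $\nu(j):=\lceil j/(N-1)\rceil$. In $\mathbb R^n$ we have $\nu(j)\le n-1$, because $j<\kappa$. Define
$$\pi_j(t):=\prod_{1\le i\le j,\ \nu(i)=\nu(j)}(t+d_i).$$
This product has at most $N-1$ factors.

*The amplitude $\alpha_j$.* Take $\alpha_j\in\,]0,\alpha_{j-1}]$ so small that
$$f_j(t):=\alpha_j\Big(\frac1{\pi_j(t)}-\frac1{\pi_j(0)}\Big)\quad\text{satisfies}\quad|f_j(t)|\le2^{-N-j}\alpha_{j-1}t\quad\text{on }[0,1].\tag{6}$$

*The multiplier $q_j$.* The polynomial $P_j:=\pi_j/(\alpha_j(t+d_j))$ has degree at most $N-2$. It is divisible by $\pi_i$ whenever $i<j$ and $\nu(i)=\nu(j)$. Hence
$$P_j\sum_{i\le j,\ \nu(i)=\nu(j)}f_i=\frac1{t+d_j}+R_j$$
for a polynomial $R_j$ of degree at most $N-2$. Set $q_j:=P_je_{\nu(j)}-R_je_0$.

Once all choices are made, let $M(t):=M_l$ on $T_l:=\,]t_{l+1},t_l[$, and define $y$ by
$$y(0)=0,\qquad\dot y(t)=M(t)\Big(e_0+\sum_{1\le j<\kappa}f_j(t)e_{\nu(j)}\Big).$$
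For $1\le i<\kappa$, put
$$G_i(t):=\int_t^1q_i\cdot\dot y\,ds,\qquad g_i:=G_i/G_i(0).$$

**Lemma 4.1.** (a) *On $T_l$, the function $\dot y$ is continuous and $M_l\le|\dot y|\le(1+\delta_l)M_l$. For $l\ge1$,*
$$\int_0^{t_l}\big(M+\Theta(|\dot y|)\big)\,dt\le\varepsilon_l.$$

(b) *We have $G_i(0)\ge1$ and $0\le g_i\le1$. Moreover $g_i\le\delta_i$ on $[t_i,1]$, and $g_i\ge1-\delta_l$ on $[0,t_l]$ for $i<l\le\kappa$.*

*Proof.* (a) By (6), $\sum_j|f_j(t)|\le\delta_0t$. This is at most $\delta_l$ on $T_l$, since $t_l\le\varepsilon_l\le\delta_l$ for $l\ge1$. The integral is at most $\sum_{k\ge l}\varepsilon_k/2\le\varepsilon_l$.

(b) By construction,
$$q_i\cdot\dot y=M\Big(\frac1{t+d_i}+P_i\sum_{k>i,\ \nu(k)=\nu(i)}f_k\Big).$$
Since $|P_i|\le2^{N-2}/\alpha_i$, (6) shows that the second term in the bracket has modulus at most $1/4$. The first term is at least $1/2$. Thus
$$\frac{M(t)}{2(t+d_i)}\le q_i\cdot\dot y\le\frac{2M(t)}{t+d_i}.$$
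It follows that $G_i$ is decreasing, and that
$$G_i(0)\ge\tfrac12\log(1/d_i),\qquad G_i(t_i)\le2M_i\log(1/t_i),\qquad G_i(0)-G_i(t_l)\le2\varepsilon_l/d_i.$$
The assertions now follow from (4) and (5). □

For each finite $j$ with $1\le j\le\kappa$, define
$$E_j:=c_1+\sum_{1\le i<j}(c_{i+1}-c_i)g_i,\qquad\lambda_j(t):=\begin{cases}\Theta(|\dot y(t)|),&t\in T_l,\ l\le j,\\ \Theta(M_j),&\text{otherwise.}\end{cases}$$
Note that $E_j\ge c_1$. The function $E_j$ plays the role of the Du Bois-Reymond energy on $T_0\cup\dots\cup T_j$.

**Lemma 4.2.** *For all $j$, all $t\in\bigcup_lT_l$ and all $r\ge0$,*
$$\Phi(r)\ge\frac{\lambda_j(t)+E_j(t)}{M(t)}\,r-E_j(t)+\rho_j(1+r).\tag{7}$$

*Proof.* Let $t\in T_l$ and $k:=\min\{l,j\}$. Define an affine function $\bar\ell(r)=\bar pr-\bar c$ by
$$\bar\ell:=\begin{cases}\ell_1,&l=0,\\(1-g_l(t))\,\ell_l+g_l(t)\,\ell_{l+1},&1\le l<j,\\ \ell_j,&l\ge j.\end{cases}$$
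In each case $\bar\ell(M_k)=\Theta(M_k)$. Lemma 4.1 and (3) give
$$|E_j(t)-\bar c|\le\sum_{i\ge l}c_{i+1}\delta_i\le\tfrac12\rho_{l+1},\qquad\lambda_j(t)\le\Theta(M_k)+\tfrac12\rho_{l+1}.$$
Since $M(t)\ge M_k\ge1$, the right side of (7) is at most $\bar\ell(r)+(\rho_{l+1}+\rho_j)(1+r)$. On the other hand, (2) gives $\Phi(r)\ge\bar\ell(r)+2\rho_{\min\{l+1,j\}}(1+r)$. □

### 4.2. The Lagrangian

The arc $y$ is injective, because $\dot y^0=M\ge1$. Let $T$ be the closed countable set $\{0,t_0,t_1,\dots\}$, and let $\Gamma:=y([0,1])$. Define $\Lambda$ as follows.

* If $z\notin\Gamma$, then $\Lambda(z,\xi):=\Phi(|\xi|)$.
* If $z\in y(T)$, then $\Lambda(z,\xi):=\Theta(|\xi|)$.
* If $z=y(t)$ with $t\notin T$, then $\Lambda(z,\cdot)$ is the supremum of all continuous affine functions $a$ on $H$ such that $a\le\Phi(|\cdot|)$ and $a(\dot y(t))<\Theta(|\dot y(t)|)$.

In the third case, $\Lambda(z,\cdot)$ dominates every continuous convex function that is at most $\Phi(|\cdot|)$ everywhere and at most $\Theta(|\dot y(t)|)$ at $\dot y(t)$. In particular it dominates $\Theta(|\cdot|)$. Thus $\Lambda$ is convex in $\xi$, satisfies the bounds in (L), and has $\Lambda(y,\dot y)=\Theta(|\dot y|)$ a.e.

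The function $\Lambda$ is lower semicontinuous. For $z\notin\Gamma$, this holds because $\Gamma$ is compact. For $z\in y(T)$, it follows from $\Lambda\ge\Theta(|\xi|)$. For $z=y(t)$ with $t\notin T$, each affine function allowed at $t$ is allowed at nearby times, so it lies below $\Lambda(z',\cdot)$ for all $z'$ near $z$.

We prescribe the boundary data of an arc $x_*$ with $x_*^{(N-1)}=y$. Then (ND) holds and $\|\dot y\|_\infty\ge\sup_jM_j$. Moreover,
$$J(y)\le\Theta(M_0)+\tfrac12\rho_1+\varepsilon_1\le\Theta(M_0)+\varepsilon.$$

### 4.3. Proof of Theorem 3.1

Let $z$ be admissible with $J(z)\le J(y)$. We must show that $z=y$. Jensen's inequality gives $\|\dot z\|_1\le V$.

Define $\tau(t)\in[0,1]$ by requiring $y^0(\tau(t))$ to be the point of $[0,y^0(1)]$ nearest to $z^0(t)$. Then $\tau$ is absolutely continuous, with $\tau(0)=0$ and $\tau(1)=1$. Almost everywhere, $\dot\tau=0$ where $\tau\in T$, and $\dot\tau=\dot z^0/M(\tau)$ elsewhere.

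Since $|\dot y|\le2\dot y^0$, the arc $y$ is a Lipschitz function of $y^0$, and so is any primitive of $Q\cdot\dot y$ with $Q$ a polynomial. Their compositions with $\tau$ are therefore absolutely continuous and obey the chain rule. In particular, $\bar y:=y\circ\tau$ satisfies $|\dot{\bar y}|\le2|\dot z|$.

We measure the deviation of $z$ from $y$ by
$$b:=\int_0^1\beta\,dt,\qquad\beta(t):=\begin{cases}|\dot\tau(t)-1|,&z(t)\in\Gamma,\\1+|\dot z(t)|,&z(t)\notin\Gamma.\end{cases}$$

*Step 1. For every $j$ and almost every $t$,*
$$\Lambda(z,\dot z)\ge\lambda_j(\tau)\dot\tau+E_j(\tau)(\dot\tau-1)+\rho_j\beta.\tag{8}$$

If $\tau\in T$, the right side is at most $-c_1+\rho_1\beta$. This is nonpositive when $z\in\Gamma$, and at most $\Phi(|\dot z|)$ by (2) when $z\notin\Gamma$.

If $\tau\notin T$ and $z\notin\Gamma$, then (8) follows from (7).

Finally, suppose that $\tau\notin T$ and $z\in\Gamma$, so that $z=y(\tau)$. Substituting $\dot\tau=\xi^0/M(\tau)$, regard the right side of (8) as a function of $\xi=\dot z$. It is continuous and convex. It is at most $\Phi(|\xi|)$, by (7) and $|\dot\tau-1|\le1+|\xi|$. At $\xi=\dot y(\tau)$ it equals $\lambda_j(\tau)\le\Theta(|\dot y(\tau)|)$. Hence it lies below $\Lambda(z,\cdot)$, and (8) is proved.

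*Step 2. For every $j$,*
$$\Big|\int_0^1E_j(\tau)(\dot\tau-1)\,dt\Big|\le A_jb^2.\tag{9}$$

Put $\phi:=\tau-t$ and $\zeta:=z-\bar y$. Both vanish at $0$ and $1$, and $\|\phi\|_\infty\le b$. The function $\zeta$ vanishes exactly where $z\in\Gamma$, and $|\dot\zeta|\le3|\dot z|$. Therefore $\|\zeta\|_\infty\le3b$ and $|\{\zeta\ne0\}|\le b$, so that $\|\zeta\|_1\le3b^2$.

Let $Q$ be a primitive of $q_i$. It has degree at most $N-1$, so (1) gives
$$\int_0^1Q\cdot\dot z=\int_0^1Q\cdot\dot y=\int_0^1Q(\tau)\cdot\dot{\bar y}.$$
Consequently
$$\int_0^1\big(Q(\tau)-Q(t)\big)\cdot\dot{\bar y}=\int_0^1Q\cdot\dot\zeta=-\int_0^1q_i\cdot\zeta.$$
We also have $|Q(\tau)-Q(t)-\phi\,q_i(\tau)|\le\|q_i\|b^2/2$ and $\|\dot{\bar y}\|_1\le2V$. An integration by parts now yields
$$\Big|\int_0^1G_i(\tau)\dot\phi\Big|=\Big|\int_0^1\phi\,q_i(\tau)\cdot\dot{\bar y}\Big|\le(V+3)\|q_i\|b^2.$$
Since $G_i(0)\ge1$ and $\int_0^1\dot\phi=0$, this proves (9).

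*Step 3. Conclusion.* By Lemma 4.1(a),
$$\int_0^1\lambda_j(\tau)\dot\tau=\int_0^1\lambda_j\ge J(y)-\varepsilon_{j+1}.$$
Integrating (8), and using (9) and $J(z)\le J(y)$, we obtain
$$\rho_jb\le\varepsilon_{j+1}+A_jb^2\qquad\text{for every }j.\tag{10}$$

We claim that $b\le2\varepsilon_{j+1}/\rho_j$ for every $j$. For $j=1$ this follows from $A_1=0$. If it holds for $j-1$, then (4) gives $A_jb\le2A_j\varepsilon_j/\rho_j\le\rho_j/2$, and (10) proves it for $j$.

If $\kappa<\infty$, the choice $j=\kappa$ gives $b=0$. If $\kappa=\infty$, then (3) and (4) give $b\le\delta_{j+1}/\rho_j\le2^{-j}/c_1$ for all $j$, and again $b=0$. Thus $\phi=0$ and $\zeta=0$, which means that $z=y$. □

### 4.4. Proof of Proposition 3.2

We apply a standard approximation from below to the Lagrangian just constructed. For $p\in\mathbb Q^n$, the function $z\mapsto\inf_\xi(\Lambda(z,\xi)-p\cdot\xi)$ is bounded and, by coercivity, lower semicontinuous. It is therefore a countable supremum of smooth functions. By convex duality, $\Lambda=\sup_ia_i$ for a sequence of smooth functions $a_i(z,\xi)$ that are affine in $\xi$. Put $\widehat\Lambda_k:=\max\{|\xi|^2,a_1,\dots,a_k\}$.

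Choose a smooth convex function $\chi_k$ with $0\le\chi_k'\le1$ and $(r-1/k)^+\le\chi_k(r)\le r^+$. Define
$$F_0:=|\xi|^2,\qquad F_i:=F_{i-1}+\chi_k(a_i-F_{i-1}),\qquad\Lambda_k:=(1-\tfrac1k)F_k+\tfrac1k|\xi|^2.$$
The map $(r,s)\mapsto r+\chi_k(s-r)$ is convex and nondecreasing in each variable. Hence $\Lambda_k$ is smooth, with positive definite Hessian in $\xi$, and
$$|\xi|^2\le\Lambda_k\le\Lambda,\qquad\Lambda_k\ge(1-\tfrac1k)\widehat\Lambda_k-\tfrac1k.$$

The direct method provides a minimizer $y_k$ for $\Lambda_k$ under (1), of cost at most $J(y)$. A subsequence converges uniformly, and weakly in $W^{1,2}$, to an admissible arc $z$. Weak lower semicontinuity gives $\int_0^1\widehat\Lambda_i(z,\dot z)\le J(y)$ for each $i$, so $J(z)\le J(y)$ by monotone convergence. Hence $z=y$, and along the subsequence $\liminf\|\dot y_k\|_\infty\ge\|\dot y\|_\infty\ge M_\kappa$. □

## 5. Proof of Theorem 3.4

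The notation of Section 4 is no longer in force. Let $H=\mathbb R^n$, let $\Lambda$ satisfy (L), and let $y=x_*^{(N-1)}$ for a global minimizer $x_*$ of cost at most $B$. Put
$$v:=\dot y,\qquad V:=\max\{1,\Theta^{-1}(B)\}\ge\|v\|_1,\qquad D:=n(N-1),$$
$$Y(t):=N^{-1/2}\int_0^t\big(v(s),sv(s),\dots,s^{N-2}v(s)\big)\,ds\in\mathbb R^D.$$
Then $|\dot Y|\le|v|$. For $N=1$ we read $\mathbb R^D=\{0\}$.

### 5.1. An approximate Du Bois-Reymond condition

We first show that an error in the constraints (1) can be repaired at a cost proportional to its square root.

**Lemma 5.1.** *Let $z$ be absolutely continuous, with the same end points as $y$ and $\|\dot z\|_1\le V$. Put $m:=\big(\int_0^1t^i(\dot z-v)\,dt\big)_{1\le i\le N-1}\in\mathbb R^D$. Then*
$$J(y)\le J(z)+C_N\Phi(C_NV)\sqrt{|m|/V}.$$

*Proof.* We may assume that $m\ne0$. Since $|m|\le2\sqrt NV$, the number $h:=\sqrt{|m|/V}/(4N^2)$ is at most $1/(2N)$. For $1\le l\le N-1$, the interval $[\frac lN,\frac lN+\frac1{2N}]$ contains at least $1/(4Nh)$ nonoverlapping intervals of length $h$. One of them, $W_l$, satisfies $\int_{W_l}|\dot z|\le4NVh$.

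Let $\tilde z$ be obtained from $z$ by affine interpolation on each $W_l$. On these intervals, $|\dot{\tilde z}|\le4NV$ and $|\tilde z-z|\le4NVh$. Integrating by parts in the definition of $m$, we get
$$\Big|\int_0^1t^i(\tilde z-y)\,dt\Big|\le C_NVh^2\qquad(0\le i\le N-2).$$

Let $\varphi_l$ be the symmetric tent function supported on $W_l$ with integral $1$; its slope is $\pm4/h^2$. The square matrix $(\int t^i\varphi_l)_{i,l}$ has entries in $[0,1]$. Its determinant is an average of Vandermonde determinants with ordered nodes at least $1/(2N)$ apart. Its inverse is therefore bounded by $C_N$.

It follows that there are $w_l\in\mathbb R^n$, with $|w_l|\le C_NVh^2$, such that $\tilde z+\sum_lw_l\varphi_l$ is admissible. This arc equals $z$ outside the $W_l$, and has speed at most $C_NV$ on them. As $\Lambda\ge0$, its cost is at most $J(z)+Nh\,\Phi(C_NV)$. □

For $r\ge0$ and $u>0$, define
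$$f(r,u):=u\,\Phi(r/u)-\Theta(r)\quad\text{if }u\ne1,\qquad f(r,1):=0.$$
Let $\mathcal U$ be the set of positive functions $u\in L^1$ such that $f(|v|,u)\in L^1$.

**Lemma 5.2.** *Let $A:=C_N\Phi(C_NV)$, with $C_N\ge1$ large enough. For every $\delta>0$ there are $c\in\mathbb R$ and $q\in\mathbb R^D$, with $|q|\le A^2/(4\delta)$, such that $E:=c+q\cdot Y$ satisfies $E\ge-2A$ and*
$$\int_0^1\big[f(|v|,u)+A|u-1|+(u-1)E\big]\,dt\ge-\delta\qquad\text{for all }u\in\mathcal U.\tag{11}$$

*Proof.* First let $u\in\mathcal U$ have integral $1$, and put $\psi(t):=\int_0^tu$. As $u>0$, the inverse of $\psi$ is absolutely continuous, and so is $z:=y\circ\psi^{-1}$. A change of variables gives $\|\dot z\|_1=\|v\|_1$ and
$$J(z)=\int_0^1u\,\Lambda(y,v/u)\le J(y)+\int_0^1f(|v|,u).$$
The components of the error $m$ are $\int_0^1(\psi^i-t^i)v$. We have
$$|\psi^i-t^i-it^{i-1}(\psi-t)|\le i^2\|u-1\|_1^2.$$
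Integrating the linear term by parts, we obtain
$$|m|\le C_N\Big|\int_0^1(u-1)Y\Big|+C_NV\|u-1\|_1^2.$$
Put $\lambda:=A^2/(4\delta)$, so that $A\sqrt s\le\lambda s+\delta$ for $s\ge0$. Lemma 5.1 gives
$$\int_0^1\big[f(|v|,u)+A|u-1|\big]+\lambda\Big|\int_0^1(u-1)Y\Big|\ge-\delta.\tag{12}$$

Lyapunov's theorem states that the range of a finite nonatomic measure with values in a finite dimensional space is convex (see [6]). Since $\mathcal U$ is stable under gluing two functions along a measurable set, it implies that
$$\mathcal C:=\Big\{\Big(\int(u-1),\ \int(u-1)Y,\ \int\big[f(|v|,u)+A|u-1|\big]\Big):u\in\mathcal U\Big\}$$
is convex. Hence the function
$$F(\theta,w):=\inf\{s+\lambda|w-w'|:(\theta,w',s)\in\mathcal C\}$$
is convex. By (12), $F(0,0)\ge-\delta$.

The set $\{|v|\le2V\}$ has measure at least $1/2$. Taking $u$ constant on this set and equal to $1$ elsewhere shows that $F<+\infty$ near the origin. So $F$ has a subgradient $(-c,-q)$ at the origin, and the subgradient inequality yields (11). Since $F$ is $\lambda$-Lipschitz in $w$, we have $|q|\le\lambda$.

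Finally, test (11) with $u=U>1$ on $Z:=\{E<-2A,\ |v|\le R\}$ and $u=1$ elsewhere. Dividing by $U$ and letting $U\to\infty$ gives $\int_Z(\Phi(0)+A+E)\ge0$. Since $\Phi(0)\le A$, the set $Z$ is null for every $R$. By continuity, $E\ge-2A$ everywhere. □

### 5.2. Counting the multipliers

Let $k\ge1$, $0<\gamma<1$ and $M_0>2V$. For $1\le j\le k$, consider positive numbers $M_j$, $s_j$ and $a_j<b_j$, and put
$$\mu_j:=\frac{b_j-a_j}8,\qquad\omega_j:=\frac{b_j}{4\mu_j}\ge2,\qquad\eta_j:=\frac{A^2s_j}{8\gamma\mu_j^2}.$$
We impose four conditions:

* **(P1)** $M_{j-1}\le(1-\gamma)s_j$ and $s_j\le(1-\gamma)M_j$.
* **(P2)** $f(r,M_{j-1}/s_j)\le a_j(1-M_{j-1}/s_j)$ for $0\le r\le M_{j-1}$.
* **(P3)** $f(r,r/s_j)\le-b_j(r/s_j-1)$ for $r\ge M_j$.
* **(P4)** $\mu_j\ge A$ for $j\le k$, and $16\eta_j\omega_{j+1}\le1$ for $j<k$.

By (P2), saving a unit of time at speeds below $M_{j-1}$ costs at most $a_j$. By (P3), spending it at speeds above $M_j$ gains at least $b_j$. Write
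$$\sigma_j:=\int_{\{|v|>M_j\}}|v|\,dt.$$

**Proposition 5.3.** *Assume* (P1)–(P4) *and $\|v\|_\infty>M_k$. Then $\mathbb R^D$ has a subspace $\mathcal W$ of dimension $k$ such that*
$$\operatorname{osc}(q\cdot Y)\le8\omega_1\sigma_0|q|\qquad\text{for all }q\in\mathcal W.\tag{13}$$

*Proof. Step 1: one multiplier for each level.* All the $\sigma_j$ are positive. Apply Lemma 5.2 with $\delta=\gamma\mu_j\sigma_j/s_j$, obtaining $E_j=c_j+q_j\cdot Y$.

Test (11) with $u=|v|/s_j$ on $\{|v|>M_j\}$ and $u=1$ elsewhere. By (P1), $\int(u-1)\ge\gamma\sigma_j/s_j$. Together with (P3), this gives
$$\max E_j\ge b_j-A-\mu_j\ge a_j+6\mu_j.$$
Thus $h_j:=\max E_j-(a_j+2\mu_j)\ge4\mu_j$.

Next, test (11) with $u=M_{j-1}/s_j$ on
$$Z:=\{|v|\le M_{j-1},\ E_j\ge a_j+2\mu_j\}$$
and $u=1$ elsewhere. By (P1), (P2) and $A\le\mu_j$, we get $\gamma\mu_j|Z|\le\delta$, that is, $|Z|\le\sigma_j/s_j$.

The set $\{E_j\ge a_j+2\mu_j\}$ is contained in $Z\cup\{|v|>M_{j-1}\}$. Its measure is therefore at most $2V/M_0<1$, and the integral of $|v|$ over it is at most $2\sigma_{j-1}$. By continuity, it contains an interval with end points $t_j',t_j''$ such that $E_j(t_j')=a_j+2\mu_j$ and $E_j(t_j'')=\max E_j$.

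Define the linear form $\Delta_j(q):=q\cdot(Y(t_j'')-Y(t_j'))$. Then
$$\Delta_j(q_j)=h_j,\qquad|\Delta_j(q)|\le2\sigma_{j-1}|q|.\tag{14}$$
The bounds on $|q_j|$ and $\min E_j$ in Lemma 5.2, together with $h_j\ge4\mu_j$, give
$$2\sigma_j|q_j|\le\eta_jh_j,\qquad\operatorname{osc}E_j\le h_j+b_j-4\mu_j\le\omega_jh_j.\tag{15}$$
Comparing (14) and (15), we find $\sigma_j\le\eta_j\sigma_{j-1}$.

*Step 2: independence.* Put $w_0:=1$ and
$$w_j:=\frac{w_{j-1}}{4\omega_j},\qquad\zeta_j:=\frac{\sigma_{j-1}}{w_j},\qquad\hat q_j:=\frac{w_j}{h_j}q_j,\qquad G_{ij}:=\frac{\Delta_i(\hat q_j)}{w_i}.$$
Then $G_{jj}=1$, and $\zeta_{j+1}/\zeta_j\le4\eta_j\omega_{j+1}\le1/4$.

For $i<j$, the second inequality in (15) gives
$$|G_{ij}|\le\omega_jw_j/w_i\le4^{-(j-i)}.$$
For $i>j$, (14) and the first inequality in (15) give
$$|G_{ij}|\le\frac{\zeta_i\eta_jw_j}{\sigma_j}=4\eta_j\omega_{j+1}\frac{\zeta_i}{\zeta_{j+1}}\le4^{-(i-j)}.$$
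Hence $\sum_{j\ne i}|G_{ij}|\le2/3$ for every $i$.

Let $q=\sum_j\theta_j\hat q_j$, where $\max_j|\theta_j|=|\theta_i|=1$. Then
$$\tfrac13\le|\Delta_i(q)|/w_i\le2\zeta_1|q|=8\omega_1\sigma_0|q|,$$
whereas
$$\operatorname{osc}(q\cdot Y)\le\sum_jw_j\omega_j=\tfrac14\sum_jw_{j-1}\le\tfrac13.$$
So the $\hat q_j$ are linearly independent, and their span satisfies (13). □

### 5.3. Conclusion of the proof

Take
$$M_j=S(M_{j-1}),\qquad s_j=2M_{j-1},\qquad a_j=\Phi(s_j),\qquad b_j=2\Phi(s_j),\qquad\gamma=\tfrac12.$$
Conditions (P1) and (P2) are immediate. Since $\Theta(r)/r$ is increasing, for $r\ge M_j$ we have
$$f(r,r/s_j)=\frac r{s_j}\Big(\Phi(s_j)-s_j\frac{\Theta(r)}r\Big)\le-b_j\frac r{s_j},$$
which gives (P3).

Here $\mu_j=\Phi(s_j)/8$, $\omega_j=4$ and $\eta_j=16A^2s_j/\Phi(s_j)^2$. All the remaining requirements therefore hold if
$$M_0>2V\qquad\text{and}\qquad\Phi(s)\ge32A\sqrt s\quad\text{for all }s\ge2M_0.\tag{16}$$
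By superlinearity, (16) holds for some $M_0=R_0(N,\Theta,\Phi,B)$. Since $\mathbb R^D$ has no subspace of dimension $D+1$, Proposition 5.3 gives $\|v\|_\infty\le M_{D+1}$. □

**Remark 5.4.** When $N=1$ we have $D=0$, and this proof applies unchanged in $\ell^2$. The restriction $N\ge2$ in Corollary 3.3 is therefore necessary.

## 6. Proof of Theorem 3.5

**Lower bounds.** For (i), apply Proposition 3.2 to $M_j=\Omega_1^j$, with $1<\Omega_1<\Omega$. For (ii), apply it to $M_j=\exp^{\circ j}(M_0)$, with $1\le M_0<\sqrt B$. These are chains by Remark 2.2. Let $\varepsilon\to0$, and then let $\Omega_1\uparrow\Omega$ or $M_0\uparrow\sqrt B$, respectively.

**Upper bounds.** We keep the notation of Section 5, with $V=\sqrt B$. Under (ND), $N-1$ of the dimensions counted there are unavailable. The proof of this is a quantitative counterpart of [2, Lemma 4.6].

**Lemma 6.1.** *Assume $\Theta(r)=r^2$, $B>1$,* (ND)*, and* (P1)–(P4) *with $k=\kappa$. If $M_0\ge C_N\omega_1B^{N-1}$, with $C_N$ large enough, then $\|v\|_\infty\le M_\kappa$.*

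*Proof.* For $N=1$ we have $\kappa=D+1$, and Proposition 5.3 suffices. Let $N\ge2$, and suppose that $\|v\|_\infty>M_\kappa$. By (ND), there is a unit vector $e$ with $\int_0^1e\cdot v\ge1$.

Since $\kappa+(N-1)>D$, the space $\mathcal W$ of Proposition 5.3 contains a unit vector of the form $q=(\theta_0e,\dots,\theta_{N-2}e)$. Put $P(t):=\sum_i\theta_it^i$ and $g:=\sqrt N\,q\cdot Y$. Then $\dot g=P\,e\cdot v$ and $\|P\|_\infty\ge1/C_N$.

The Remez inequality (see [5]) gives $\|P\|_\infty\le(4/|Z|)^{N-2}\sup_Z|P|$ for every measurable $Z\subset[0,1]$ of positive measure. Hence, for $\beta:=B^{2-N}/C_N$ with a suitable constant, the set $Z:=\{|P|<\beta\}$ has measure at most $1/(4B)$. The Cauchy–Schwarz inequality then gives $\int_Z|v|\le1/2$.

The complement of $Z$ splits into at most $3N$ intervals, on each of which $P$ is monotone and of constant sign. By the second mean value theorem, the integral of $e\cdot v=\dot g/P$ over each of them has modulus at most $\operatorname{osc}(g)/\beta$. Therefore $\operatorname{osc}g\ge\beta/(6N)$.

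On the other hand, (13) and $\sigma_0\le B/M_0$ give $\operatorname{osc}g\le8\sqrt N\omega_1B/M_0$. The two estimates contradict the assumption on $M_0$. □

*Proof of the upper bound in* (i). Let $\varrho:=\Omega(L_0)\in\,]1,\Omega]$ and $\gamma:=(1-1/\varrho)/2$. Writing $R$ for $M_{j-1}$, take
$$M_j=(1+\varrho^{-j})\Omega R,\qquad s_j=\frac{2\Omega R}{1+\Omega},\qquad a_j=\Omega R^2,\qquad b_j=RM_j.$$
Both $1-R/s_j$ and $1-s_j/M_j$ are at least $(\Omega-1)/(2\Omega)\ge\gamma$, so (P1) holds.

The identity $(1+\Omega)^2=4L\Omega$ gives $Ls_j=(1+\Omega)R/2$. For $r\le R$, it follows that
$$f(r,R/s_j)=r^2\,\frac{\Omega-1}2\le a_j(1-R/s_j),$$
which is (P2).

For $r\ge M_j$,
$$-\frac{f(r,r/s_j)}{r/s_j-1}=r\cdot\frac{s_j(r-Ls_j)}{r-s_j}.$$
The last fraction increases for $r>s_j$, and equals $R$ at $r=\Omega R$. The expression is thus at least $RM_j$, which is (P3).

Let $C$ denote constants depending only on $N$ and $L_0$. Since $L\le\Omega$, we have $A\le C\Omega B$. Moreover
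$$\mu_j=\tfrac18\varrho^{-j}\Omega M_{j-1}^2,\qquad\omega_j=2(1+\varrho^j),\qquad s_j\le2M_{j-1},\qquad M_{j-1}\ge\varrho^{j-1}M_0.$$
Consequently
$$\frac A{\mu_j}\le\frac{CB}{M_0^2},\qquad\eta_j\omega_{j+1}\le\frac{CB^2\varrho^{3j}}{M_{j-1}^3}\le\frac{CB^2}{M_0^3}.$$
For $M_0=CB^N$ with $C$ large, we thus have $M_0>2V$, (P4), and the remaining hypothesis of Lemma 6.1. We conclude that
$$\|v\|_\infty\le M_\kappa\le CB^N\Omega^\kappa\prod_{j\ge1}(1+\varrho^{-j}).$$
The product is finite and depends only on $L_0$.

*Proof of the upper bound in* (ii). Use the parameters of Section 5.3. Here $A=C_Ne^{C_N\sqrt B}$ and $\omega_1=4$. Hence (16) and the hypotheses of Lemma 6.1 hold for $M_0=C_NB^N\ge3$, with $C_N$ large.

In this case $S(R)=\max\{4R,\,3e^{2R}/(2R)\}$, so that $2S(R)\le e^{2R}$ for $R\ge3$. By induction, $2M_j\le\exp^{\circ j}(2M_0)$. Lemma 6.1 gives
$$\|v\|_\infty\le M_\kappa\le\exp^{\circ\kappa}(2M_0),$$
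which completes the proof. □

## References

[1] L. Ambrosio, O. Ascenzi, G. Buttazzo: *Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands*, J. Math. Anal. Appl. 142 (1989) 301–316.

[2] J. Bernis, P. Bettiol, C. Mariconda: *Higher order problems in the calculus of variations: Du Bois-Reymond condition and regularity of minimizers*, J. Convex Analysis 27(1) (2020) 181–206.

[3] P. Bettiol, C. Mariconda: *A new variational inequality in the calculus of variations and Lipschitz regularity of minimizers*, J. Differential Equations 268 (2020) 2332–2367.

[4] P. Bettiol, C. Mariconda: *Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem*, ESAIM Control Optim. Calc. Var. 29 (2023), art. 12.

[5] P. Borwein, T. Erdélyi: *Polynomials and Polynomial Inequalities*, Springer, New York (1995).

[6] L. Cesari: *Optimization – Theory and Applications*, Springer, New York (1983).

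[7] F. Clarke, R. Vinter: *A regularity theory for variational problems with higher order derivatives*, Trans. Amer. Math. Soc. 320(1) (1990) 227–251.

[8] G. Dal Maso, H. Frankowska: *Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton-Jacobi equations*, Appl. Math. Optim. 48 (2003) 39–66.

[9] C. Gavriel, S. Lopes, R. Vinter: *Regularity of minimizers for higher order variational problems in one independent variable*, Annual Reviews in Control 35(2) (2011) 172–177.

[10] C. Mariconda: *Equi-Lipschitz minimizing trajectories for non coercive, discontinuous, non convex Bolza controlled-linear optimal control problems*, Trans. Amer. Math. Soc. Ser. B 8 (2021) 899–947.
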